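# Optimal Incentive Programs for Naive Biased Decision Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much influence a budget can buy over a biased decision maker. The agent acts in a finite-horizon Markov decision process (MDP), has an arbitrary non-increasing discount function, and is *naive*: he expects to carry out his current plan. The principal observes his actions and may commit to any finite program of non-negative payments, including history-dependent and randomized programs with menus. Her budget bounds her expected actual payments.

When the environment and the discount function are known, we compute an exactly optimal program in polynomial time. For agent rewards in $[0,1]$, we also determine the exact worst-case cost of making the agent follow a given policy. Over $T+1$ steps, it is $T+1$ for exponential and short-sighted agents. For a hyperbolic agent with fixed parameter $k>0$, it is only $(1+o(1))\ln^2T/(2k)$, and one program attains this without knowing $k$ or the rewards. Requiring the budget to cover every promise raises the hyperbolic cost only to $\Theta(\sqrt T\ln T)$. Forbidding programs that the agent overvalues restores $T+1$.

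## 1 Introduction

A *principal* (she) wants to influence an *agent* (he) who makes a sequence of decisions and weighs the future in a time-inconsistent way. She cannot act for him or fine him, but she can pay him. We ask what the best use of her budget is, and how much control it gives her.

Yu and Ho [2022] studied environment design for such agents in MDPs with general discount functions. They considered two instruments: changing the reward table in advance, and offering unanticipated nudges at decision time. They showed that the first is NP-hard to optimize and that a randomized version of the second is a linear program. They closed by asking whether constraints on the principal could protect the agent when the two objectives conflict.

A platform has many other instruments, such as streak bonuses, lotteries, and points that can be redeemed early or late. A designer would like to find the best of them, and a regulator has to anticipate all of them. This looks difficult. A general program is an exponentially large tree, and each of the agent's $T+1$ successive selves forms his own plan in it. Branches that are never visited matter, because some self may plan to visit them.

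We show that all unvisited branches can be optimized away. At each state, the most that yesterday's self can be made to expect is an affine function of what today's self is offered. The design problem therefore becomes a planning problem with a single scalar account, which we solve exactly.

**Contributions.** All results concern naive agents, observed actions, and non-negative payments.

- We compute an exactly optimal program under an expected-payment budget in polynomial time, for every known environment and known non-increasing discount function (Theorem 4). Nudges alone are optimal in every environment exactly when discounting is exponential (Corollary 3).
- For agent rewards in $[0,1]$, we give an exact formula for the worst-case cost of inducing a policy (Theorem 5). A hyperbolic agent with $k=1$ can be led through any 10,000 decisions for a total payment below 57, whereas nudges can cost 10,000.
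- For the same reward range, we give one voucher program that attains the asymptotically optimal worst-case cost for every fixed hyperbolic parameter. It uses neither that parameter, nor the rewards, nor the transition probabilities (Theorem 7).
- We give matching upper and lower bounds on the worst-case cost under three regulations (Theorem 8). For hyperbolic agents, banning menus or requiring solvency leaves the cost sublinear. A truthfulness requirement gives a welfare guarantee for every non-increasing discount function.

### 1.1 Related Work

Our environment and agent are those of Yu and Ho [2022], whose work extends policy teaching [Zhang and Parkes, 2008]. For rational agents, Ben-Porat *et al.* [2024] approximate budgeted reward shaping on stochastic trees and deterministic processes. In the present-bias model of Kleinberg and Oren [2014], placing rewards on a graph is NP-hard [Tang *et al.*, 2017]. If only collected rewards are charged, no finite approximation ratio is achievable unless P = NP [Albers and Kraft, 2016]. Our algorithm is consistent with these hardness results because it optimizes over a larger class of incentives. It does not solve Yu and Ho's problem of signed reward changes under an $\ell_1$ budget.

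Offering a naive agent an option that he plans to use and then declines is a known device in contract theory [Eliaz and Spiegler, 2006; Heidhues and Kőszegi, 2010]. The closest works repeat the device over time. Englmaier *et al.* [2016] motivate a present-biased employee with a "virtual" contract that he never takes. Gottlieb and Zhang [2021] reduce long-term consumption contracts with naive consumers to an auxiliary time-consistent problem. Our chain of unused options follows their idea. What we add is the optimal unused option for an arbitrary MDP and discount function, together with the resulting algorithm and tight cost bounds. Hernández and Possamaï [2023] study contracts with sophisticated agents, who foresee their changes of plan.

Our algorithm uses promised utilities [Spear and Srivastava, 1987] and their Lagrange multipliers [Marcet and Marimon, 2019]. The idea of storing only a few critical points of a possibly exponential-size frontier, found by bisection, comes from the algorithm of Zhang *et al.* [2022] for planning with participation constraints.

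## 2 Problem Setting

**Decision-making environment.** An environment is a finite MDP $\langle S,A,P,R^a,R^p,T\rangle$ with an initial state distribution. The agent's reward is $R^a$ and the principal's is $R^p$. Decisions are made in steps $t=0,\dots,T$. A *node* is a pair $x=(s,t)$, and $x'$ denotes the random next node under the action being discussed. All quantities attached to step $T+1$ are zero.

**Agent decision-making policy.** The agent weighs a reward $j$ steps ahead by $d_j$, where $1=d_0\ge d_1\ge\dots\ge0$. Write $D_n=\sum_{j=0}^n d_j$, with $D_{-1}=0$. Seen from $j$ steps earlier, the values at a node $x$ are

$$Q_j(x,a)=d_jR^a(x,a)+\mathbb E\,V_{j+1}(x'),\qquad V_j(x)=\max_aQ_j(x,a). \tag{1}$$

The *gap* of an action is $g_j(x,a)=V_j(x)-Q_j(x,a)\ge0$. The agent takes an action maximizing $Q_0$ and plans afresh in the next step.

**Biased agent models.** Yu and Ho consider three models:

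- *Exponential:* $d_j=\gamma^j$.
- *Short-sighted:* $d_j=\gamma^j$ for $j\le\tau$, and $d_j=0$ afterwards.
- *Hyperbolic:* $d_j=1/(1+kj)$ with $k>0$.

We also discuss the *quasi-hyperbolic* model, in which $d_j=\beta\gamma^j$ for $j\ge1$ and $\beta,\gamma\in(0,1]$.

**Design space of the principal.** The principal commits to a *program*. In each step, after the state is observed, she draws a public signal from a finite distribution that may depend on the past. Let $h$ denote the history, including the current state and signal.

The agent then picks an *option* $o$, consisting of any action $a\in A$ and a message from a finite nonempty set. He receives a bonus $b(h,o)\ge0$ and a nudge $c(h,o)\ge0$. Signals and messages do not affect $P$, $R^a$ or $R^p$.

The rules for signals and bonuses are announced in advance. Future nudges are not anticipated. The agent therefore applies (1) to the tree of histories with reward $R^a+b$, obtaining $\bar Q_j(h,o)$ and $\bar V_j(h)$. He picks an option maximizing $\bar Q_0(h,o)+c(h,o)$, and the principal breaks ties. This class includes action nudges and all non-negative reward modifications.

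Let *payoff* be the expected total of $R^p$ and *cost* the expected total of $b+c$, both under the agent's actual behavior. Given $B\ge0$, the design problem is

$$\max_{\text{programs}}\ \text{payoff}\qquad\text{s.t.}\qquad\text{cost}\le B. \tag{2}$$

## 3 Problem Formulations and Algorithms

We first determine how far a program can mislead the agent in one step. We then reformulate (2) and solve it. Proofs are in Appendix A.

### 3.1 Optimal decoys

For a history $h$ ending at $x$, let $Z_j(h)=\bar V_j(h)-V_j(x)$. This is what the program adds to the value of $x$, as seen from $j$ steps earlier. By (1) and backward induction,

$$Z_j(h)=\max_o\big\{d_j\,b(h,o)-g_j(x,a)+\mathbb E\,Z_{j+1}(h')\big\}\ \ge0. \tag{3}$$

Let $\rho_j=d_{j+1}/d_j$, with $\rho_j=0$ if $d_j=0$, and let $\mu(i,j)=\max_{i\le l\le j}\rho_l$. For $x=(s,t)$ and $0\le j<t$, put $\mu_j(x)=\mu(j,j+T-t)$ and define the *illusion*

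$$I_j(x)=\max_a\big\{\mu_j(x)\,g_j(x,a)-g_{j+1}(x,a)+\mathbb E\,I_{j+1}(x')\big\}. \tag{4}$$

Finally, let $\omega_t=\mu(0,T-t)\in[0,1]$ for $1\le t\le T$.

**Lemma 1.** *Let $x=(s,t)$ with $t\ge1$.*

*(a) In every program, each history $h$ ending at $x$ satisfies $Z_1(h)\le I_0(x)+\omega_tZ_0(h)$.*

*(b) For every $z\ge0$, there is a bonus rule starting at $x$ with $Z_0=z$ and $Z_1=I_0(x)+\omega_tz$.*

We call the rule in (b) a *decoy*. It is as attractive as possible to yesterday's self, given that today's self will give it up for $z$.

### 3.2 Alternative formulation

Nudging the agent to take $a$ at $x$ costs $g_0(x,a)$. The next step's illusion can cover part or all of this, which leaves the possibly negative *net cost*

$$\kappa(x,a)=g_0(x,a)-\mathbb E\,I_0(x'). \tag{5}$$

A *schedule* draws signals as a program does. To each history $h$ that it reaches, it assigns an action $a(h)$, a payment $p(h)\ge0$ and a *credit* $z(h)\ge0$, such that

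$$z(h)\le p(h)-\kappa(x,a(h))+\omega_{t+1}\,\mathbb E\,z(h'). \tag{6}$$

This definition does not involve the agent's optimization problem.

**Theorem 2.** *Programs and schedules generate exactly the same joint distributions of states, actions and payments. For any $\varepsilon>0$, the program that realizes a schedule can be made independent of tie-breaking at additional cost $\varepsilon$.*

**Corollary 3.** *Fix $T\ge1$ and $d$. Nudges alone attain the optimum of (2) for every environment and budget if and only if there is $\gamma\in[0,1]$ with $d_j=\gamma^j$ for $1\le j\le T$.*

### 3.3 An exact algorithm

The problem over schedules still has exponentially many constraints. To solve it, give weight $\lambda\ge0$ to the payoff and a price $\theta\in[0,1]$ to credit. Define

$$\begin{aligned}G(x,a,\theta)&=\lambda R^p(x,a)-\theta\kappa(x,a)+\mathbb E\,F(x',\omega_{t+1}\theta),\\ F(x,\theta)&=\max_a\ \min_{\theta\le\eta\le1}G(x,a,\eta).\end{aligned} \tag{7}$$

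Each function $G(x,a,\cdot)$ is convex. If $\theta_{x,a}$ minimizes it on $[0,1]$, the inner minimum is attained at $\max(\theta,\theta_{x,a})$. Once these thresholds and minima are stored for later steps, one backward sweep evaluates $G$ at any price.

**Algorithm 1** (optimal program)

1. Compute $g$, $I$ and $\kappa$ from (1), (4) and (5).
2. For a given $\lambda$, process the pairs $(x,a)$ backward in time. Find each $\theta_{x,a}$ by bisection, and store a schedule attaining $G(x,a,\theta_{x,a})$.
3. Search over $\lambda$, repeating step 2, and mix at most two resulting schedules to meet the budget.
4. Attach the decoys of Lemma 1.

**Theorem 4.** *Given a rational environment, a rational budget $B\ge0$, and an explicit rational list $1=d_0\ge\dots\ge d_T\ge0$, Algorithm 1 computes an exactly optimal solution of (2) in polynomial time. The program has a polynomial-size description, and each of its steps can be computed in polynomial time.*

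## 4 The Price of Control

In this section $R^a$ takes values in $[0,1]$. A policy $\pi$ prescribes an action for each sequence of states, and the agent *obeys* when he takes that action. The *price of control* is the supremum, over environments with horizon $T$ and policies $\pi$, of the least cost of making him always obey.

Our lower bounds use one environment, the *chore*. It has a single state and two actions: work, with agent reward 0, and rest, with agent reward 1. The policy always prescribes work. Inducing it by nudges costs $T+1$ for every $d$.

### 4.1 Known bias

**Theorem 5.** *For every non-increasing $d$, the price of control is*

$$C_T=\sum_{n=0}^Tw_n,\qquad w_n=d_n+\sum_{j=0}^{n-1}d_j\big(1-\mu(j,n-1)\big). \tag{8}$$

*The chore requires this cost. In every environment, it is achieved by a program that depends only on $d$, $T$ and $\pi$.*

**Corollary 6.** *The price of control has the following values.*

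*(a) For exponential and short-sighted agents, $C_T=T+1$.*

*(b) For quasi-hyperbolic agents and $T\ge1$, $C_T=2+(T-1)(1-\gamma+\beta\gamma)$.*

*(c) For hyperbolic agents, $C_T=D_T+\frac k2\big(D_T^2-\sum_{j=0}^Td_j^2\big)$. For fixed $k$, this is $(1+o(1))\frac{\ln^2T}{2k}$.*

*(d) For a fixed infinite sequence $d$, $C_T=o(T)$ if and only if $d_j\to0$ and $\limsup_j\rho_j=1$.*

In the chore, a hyperbolic agent thus voluntarily gives up a total reward of $T+1$ in exchange for $O(\ln^2T)$. The quasi-hyperbolic model, which often stands in for hyperbolic discounting, predicts only a constant-factor loss.

### 4.2 Unknown bias

The program of Theorem 5 is tuned to $d$. The following *voucher program* is not. Let $H_n=\sum_{i=1}^n1/i$ and $K=\sqrt{\ln T}$.

- In step $t=T-n$, an agent who has obeyed in all of steps $0,\dots,t$ receives a voucher with face value $f_n=H_n+K+1$.
- He may redeem it $i<n$ steps later for $f_n\cdot(i/n)^2$. Otherwise it pays its face value in step $T$.

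**Theorem 7.** *In every environment with agent rewards in $[0,1]$, a hyperbolic agent with $0<k\le\sqrt{\ln T}$ always obeys under the voucher program, however he breaks ties. For each fixed $k>0$, his total payment is at most $(1+o(1))\frac{\ln^2T}{2k}$ as $T\to\infty$.*

When he earns a voucher, he intends to hold it to maturity. For large $n$, he actually redeems it within about $\sqrt{n/k}$ steps.

### 4.3 Regulating the principal

We consider three restrictions on programs.

- A program is *plain* if it uses no signals, messages or nudges.
- It is *$B$-solvent* if its total payments are at most $B$ along every history, including those the agent never follows.
- It is *truthful* if the agent never overvalues the option he chooses. That is, at every history he reaches, $\bar Q_0+c$ is at most the conditional expected $d$-discounted sum of the rewards and payments he actually receives from that step on.

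**Theorem 8.** *Let agent rewards lie in $[0,1]$. In (a) and (b), the agent is hyperbolic with fixed $k>0$.*

*(a) With plain programs, the price of control is $\Theta(\ln^2T)$.*

*(b) The least $B$ for which $B$-solvent programs can induce every policy in every environment is $\Theta(\sqrt T\ln T)$.*

*(c) For every non-increasing $d$, the price of control with truthful programs is $T+1$. Moreover, if every state has an action with agent reward at least $\ell$, every truthful program leaves the agent an expected total of at least $\ell(T+1)$ in rewards and payments.*

## 5 Conclusion

For naive agents, environment design with general non-negative incentives can be solved exactly and efficiently. Against a hyperbolic agent, such incentives make the cost per controlled decision tend to zero, even if the principal must be able to honor every promise. Solvency alone therefore does not protect him. Truthfulness does, although checking it requires a model of his behavior.

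These conclusions rely on full naivety, linear utility for money, and observed actions, and we have not tested them on people. Computing optimal programs for partly sophisticated agents, or under the restrictions of Section 4.3, remains open here.

## A Omitted Proofs

### A.1 Proof of Lemma 1

*(a)* We show by backward induction on the step that
$$Z_{j+1}(h)\le I_j(x)+\mu_j(x)Z_j(h)\qquad\text{for all }j<t.$$
Write $\mu=\mu_j(x)$. Take an option attaining $Z_{j+1}(h)$ in (3), with action $a$ and bonus $b$. We have $d_{j+1}\le\mu d_j$ and $\mu_{j+1}(x')\le\mu$. Since $b$ and $Z$ are non-negative, the induction hypothesis gives

$$\begin{aligned}Z_{j+1}(h)&=d_{j+1}b-g_{j+1}(x,a)+\mathbb E\,Z_{j+2}(h')\\&\le\mu\big(d_jb+\mathbb E\,Z_{j+1}(h')\big)-g_{j+1}(x,a)+\mathbb E\,I_{j+1}(x')\\&\le\mu\big(Z_j(h)+g_j(x,a)\big)-g_{j+1}(x,a)+\mathbb E\,I_{j+1}(x')\\&\le\mu Z_j(h)+I_j(x).\end{aligned}$$

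The third line uses (3), and the fourth uses (4).

*(b)* We define a rule $\mathrm{Dec}_j(x,z)$ for $j<t$ and $z\ge0$, requiring $z=0$ if $d_j=0$. If $d_j=0$, it pays nothing. Otherwise let $a^*$ attain the maximum in (4), and put $z^+=z+g_j(x,a^*)$. Any other action earns nothing and ends all payments. For $a^*$ there are two cases.

- If $\rho_j=\mu_j(x)$, the rule pays $z^+/d_j$ and continues with $\mathrm{Dec}_{j+1}(x',0)$.
- Otherwise it pays nothing and continues with $\mathrm{Dec}_{j+1}(x',z^+)$. Here $t<T$ and $\mu_{j+1}(x')=\mu_j(x)>0$, so $d_{j+1}>0$ and the continuation is defined.

We claim that $Z_j=z$ and $Z_{j+1}\ge I_j(x)+\mu_j(x)z$. If $d_j=0$, all these terms vanish. Otherwise use backward induction. In both cases, $a^*$ contributes $z^+-g_j(x,a^*)=z$ to the maximum in (3), and every other action contributes at most 0. So $Z_j=z$. In both cases we also have

$$Z_{j+1}\ge\mu_j(x)z^+-g_{j+1}(x,a^*)+\mathbb E\,I_{j+1}(x')=\mu_j(x)z+I_j(x).$$

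Taking $j=0$ and applying (a) gives equality. ∎

### A.2 Proof of Theorem 2

*From programs to schedules.* At a history $h$ that is reached, let $o$ be the chosen option and $a(h)$ its action. Put
$$p(h)=b(h,o)+c(h,o),\qquad z(h)=\bar Q_0(h,o)+c(h,o)-V_0(x).$$
Since $o$ is optimal and nudges are non-negative, $z(h)\ge Z_0(h)\ge0$. By Lemma 1(a),

$$z(h)=p(h)-g_0(x,a(h))+\mathbb E\,Z_1(h')\le p(h)-\kappa(x,a(h))+\omega_{t+1}\mathbb E\,z(h').$$

*From schedules to programs.* Use the schedule's signals and no nudges. At each of its histories $h$, offer the messages *stay* and, if $t\ge1$, *switch*.

- Staying with action $a(h)$ pays $p(h)$ and continues the schedule.
- Staying with any other action earns nothing and ends all payments.
- Switching replaces the program by $\mathrm{Dec}_0(x,z(h))$, starting with the current action.

The agent can plan to switch in the next step, so $Z_1(h')\ge I_0(x')+\omega_{t+1}z(h')$. Now consider (3) with $j=0$. By (6), staying with $a(h)$ is worth at least $z(h)$. Switching is worth at most $z(h)$, and every other option is worth at most 0. So the agent follows the schedule. Adding $\varepsilon/(T+1)$ to every $p(h)$ makes his preference strict. ∎

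We record one consequence. Take expectations in (6), sum over steps, and use $z\ge0$ and $\omega_t\le1$. Every program then satisfies

$$\text{cost}\ \ge\ \mathbb E\sum_{t=0}^T\kappa(x_t,a_t). \tag{A1}$$

### A.3 Proof of Corollary 3

If $d_j=\gamma^j$, then $\mu_j(x)=\gamma$ and $g_{j+1}=\gamma g_j$. Hence $I=0$ and $\kappa=g_0$. By (A1), nudging each action of a program by its gap costs no more than the program does.

Otherwise $d_1>0$, and $(d_0,\dots,d_{T-1})$ is not a multiple of $(d_1,\dots,d_T)$. So there is a vector $u$ with
$$\sum_{j=0}^{T-1}d_{j+1}u_j=0<\sum_{j=0}^{T-1}d_ju_j.$$
Let the only reachable node $x$ in step 1 offer two actions, which commit the agent to the reward streams $u$ and $0$. Then $I_0(x)=\omega_1\sum_jd_ju_j>0$.

In step 0, offer two actions leading to $x$, with agent rewards $0$ and $-I_0(x)$. The principal earns 1 for the second action and nothing elsewhere. That action has net cost 0, and so does choosing and following $u$. With $B=0$, a program therefore earns 1, while nudges earn 0. ∎

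### A.4 Proof of Theorem 4

By Theorem 2, it suffices to find an optimal schedule.

**A bisection fact.** Consider a finite set of lines with rational coefficients of at most $L$ bits, each colored red or blue according to its coefficients. A line is *tight* at a point if it attains the upper envelope there. Suppose an oracle returns a tight line at any rational point, and returns different colors at $0$ and at an integer $\Lambda\ge1$. Then $O(L+\log\Lambda)$ queries find a point at which a red line and a blue line are both tight.

To see this, note that distinct crossing points of the lines are at least $2^{-O(L)}$ apart. Bisect, keeping different colors at the two ends, until the interval is shorter than this distance. Each end line is tight at its own end, so the two cross in the interval. A third line lying above that crossing would meet the left line at a second point of the interval, which is impossible.

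**Step 1: An upper bound.** Fix a rational $\lambda\ge0$. The *$\theta$-value* of a schedule starting at $x$ is
$$\lambda\cdot\text{payoff}-\text{cost}+\theta\cdot(\text{expected initial credit}).$$
We claim that it is at most $F(x,\theta)$.

Condition on the first signal, and let $a,p,z$ be the first action, payment and credit. For every $\eta\in[\theta,1]$, non-negativity and (6) give
$$\theta z-p\le\eta(z-p)\le-\eta\kappa(x,a)+\eta\,\omega_{t+1}\mathbb E\,z(h').$$
By backward induction, the conditional $\theta$-value is at most $G(x,a,\eta)$. The claim follows.

**Step 2: Evaluating $G$.** For each pair $e=(x,a)$, going backward in time, we establish three things:

- $G(e,\cdot)$ is convex;
- we have a minimizer $\theta_e\in[0,1]$;
- we have a schedule $\Sigma_e$ that starts with action $a$ and credit 0, and satisfies $\lambda\cdot\text{payoff}-\text{cost}=G(e,\theta_e)$.

Assume these for all later steps. A *draft* for $e$ takes $a$ at $x$ and then follows a deterministic rule. At each later node $y$, the rule names an action $a'$ and either *passes* or *resets*. At the first reset, the draft continues with $\Sigma_{(y,a')}$. Before that, it takes the named actions, pays nothing, and defines credits by equality in (6).

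A draft is *valid* if all credits after the initial one are non-negative. Its *line* is $\theta\mapsto\alpha+\theta\zeta$, where $\alpha=\lambda\cdot\text{payoff}-\text{cost}$ and $\zeta$ is the initial credit, which may be negative. The continuations of a valid draft are schedules. By Step 1 and (7), its line therefore lies weakly below $G(e,\cdot)$.

The *greedy draft* at $\theta$ uses the price $\theta^{(u)}=\theta\,\omega_{t+1}\cdots\omega_u$ in each step $u>t$. At a node $y$ in step $u$, it chooses the first action $a'$ maximizing
$$G\big(y,a',\max(\theta^{(u)},\theta_{y,a'})\big).$$
By convexity this maximum is $F(y,\theta^{(u)})$. The draft resets if $\theta^{(u)}\le\theta_{y,a'}$, and passes otherwise. One backward sweep computes it, because resets need only the stored minima.

We show, within the same induction, that the greedy draft is valid and that its line equals $G(e,\theta)$ at $\theta$.

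- At a reset, the credit is 0 and the $\theta^{(u)}$-value is $F(y,\theta^{(u)})$.
- At a pass, the continuation is the greedy draft for $e'=(y,a')$ at $\theta^{(u)}>\theta_{e'}$. Its line satisfies
$$\alpha'+\theta^{(u)}\zeta'=G(e',\theta^{(u)})\ge G(e',\theta_{e'})\ge\alpha'+\theta_{e'}\zeta'.$$
So $\zeta'\ge0$, and the $\theta^{(u)}$-value is again $F(y,\theta^{(u)})$.

Substituting into (7) proves both assertions. Thus $G(e,\cdot)$ is the upper envelope of the finitely many lines of valid drafts. In particular it is convex, and the greedy draft supplies a tight line at any point.

**Step 3: Constructing $\theta_e$ and $\Sigma_e$.** There are three cases.

- If the greedy draft at 0 has $\zeta>0$, set $\theta_e=0$. Use that draft, with its initial credit lowered to 0.
- Otherwise, if the greedy draft at 1 has $\zeta\le0$, set $\theta_e=1$. Use that draft, with initial payment $-\zeta$ and initial credit 0.
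- Otherwise, bisection finds $\theta_e$ and two valid drafts tight there, with slopes $\zeta^-\le0<\zeta^+$. Take action $a$ with zero payment and credit. Let the next step's signal choose between the two drafts so that the mean slope is 0. This case cannot occur in step $T$, where there is only one draft.

In each case the tight lines certify that $\theta_e$ is a minimizer, constraint (6) holds, and $\lambda\cdot\text{payoff}-\text{cost}=G(e,\theta_e)$. This completes the induction.

**Step 4: Sizes of the numbers.** By (1), (4) and (5), the net costs have polynomial bit size. Hence there is an integer $N$ of polynomial bit size that clears the denominator of every product of three factors: a path probability, a possibly empty run of consecutive $\omega$'s, and one of $1$, $\kappa(y,a')$, $R^p(y,a')$.

A draft's slope is minus the expected $\omega$-weighted sum of net costs before its first reset. It is therefore a multiple of $1/N$, with absolute value at most $(T+1)\max|\kappa|$. The mixing probabilities in Step 3 consequently have a denominator $q=N(\zeta^+-\zeta^-)$ of polynomial bit size. Put $q=1$ in the other two cases.

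Suppose $M$ is a common denominator of the payoffs and costs of all schedules $\Sigma_{e'}$ built so far. Then $MN$ is a common denominator for those of all drafts for $e$, and $MNq$ is one for $\Sigma_e$. Each of the $|S||A|(T+1)$ pairs thus adds only polynomially many bits. Payoffs are at most $(T+1)\max|R^p|$ in absolute value, and costs are at most $(T+1)^2\max|\kappa|$.

All payoffs, costs and slopes therefore have polynomial bit size, with a bound that does not depend on $\lambda$. Steps 2 and 3 run in time polynomial in the input size and the bit size of $\lambda$.

**Step 5: Meeting the budget.** At each initial node $x$, use the $\Sigma_{(x,a)}$ with the largest stored value. This attains $F(x,0)$, so by Step 1 it maximizes $\lambda\cdot\text{payoff}-\text{cost}$ over all schedules. By Step 4, the lines $\lambda\mapsto\lambda\cdot\text{payoff}-\text{cost}$ returned for rational $\lambda\ge0$ form a finite set with coefficients of polynomial bit size.

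Choose an integer $\Lambda\ge1$ of polynomial bit size beyond all their crossing points. The schedule returned at $\Lambda$ is optimal for all larger rational $\lambda$, so it has the largest possible payoff. If its cost is at most $B$, output it.

Otherwise, color the lines according to whether their cost exceeds $B$. The schedule returned at $\lambda=0$ has cost 0, since offering nothing is possible. Bisection gives $\lambda^*$ and two schedules optimal at $\lambda^*$, one with cost at most $B$ and one with cost above $B$. We have $\lambda^*>0$, because a positive cost is not optimal at 0.

Mix the two schedules to obtain cost exactly $B$. The mixture maximizes $\lambda^*\cdot\text{payoff}-\text{cost}$, so no schedule with cost at most $B$ has a larger payoff.

Each of the two schedules stores at most two drafts per pair, and a draft's credits before its first reset depend only on the node. A decoy needs only the maximizers in (4), its starting step and its running balance. This gives the claimed description and running time. ∎

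### A.5 Proof of Theorem 5

*Lower bound.* In the chore, $g_j(x,\text{work})=d_j$ and $g_j(x,\text{rest})=0$. Let $x$ be the node in step $T-n$. Since $\mu(j,n-1)d_j\ge d_{j+1}$ for $j<n$, equation (4) gives
$$I_0(x')=\sum_{j=0}^{n-1}\big(\mu(j,n-1)d_j-d_{j+1}\big).$$
Hence $\kappa(x,\text{work})=1-I_0(x')=w_n$. By (A1), the cost is at least $C_T$.

*Upper bound.* For each $n$, define a payment stream $b^n_0,\dots,b^n_n$, starting from zero. For every $j\le n$ with $d_j>0$, take the least $l\in[j,n]$ with $\rho_l=\mu(j,n)$, and add $d_j/d_l$ to $b^n_l$. This $l$ has $d_l>0$. By construction,

$$\sum_{l<i}d_lb^n_l\le D_{i-1}\quad(0\le i\le n+1),\qquad\sum_{l=0}^nd_{l+1}b^n_l=\sum_{j=0}^nd_j\,\mu(j,n). \tag{A2}$$

In step $T-n$, an obedient agent may *stay*, which pays $w_n$ and continues the program. After step 0, he may instead *switch* to the stream $b^n$, which starts immediately and is paid for as long as he obeys. Disobeying earns nothing and ends all payments.

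Let $Y\ge0$ be the expected $d$-discounted sum of $R^a$ from the current step on under $\pi$. Disobeying now is worth at most $D_n$.

Suppose he switches and first disobeys $i$ steps later, where $i$ may be random and $i=n+1$ means never. By (A2), his payments are worth at most $D_{i-1}$. His rewards from that point on are worth at most $D_n-D_{i-1}$. His earlier rewards are worth at most $Y$ in expectation, since rewards are non-negative. So switching is worth at most $Y+D_n$.

If he stays, he can plan to switch in the next step, if there is one, and to obey throughout. By (A2), this is worth
$$Y+w_n+\sum_{j=0}^{n-1}d_j\,\mu(j,n-1)=Y+D_n.$$
He therefore always obeys and stays, and he receives exactly $C_T$. ∎

### A.6 Proof of Corollary 6

*(a)* Here $\rho_j$ is non-increasing, so $d_j\,\mu(j,n-1)=d_{j+1}$ and $w_n=1$.

*(b)* We have $w_0=w_1=1$. For $n\ge2$, $\mu(j,n-1)=\gamma$, so $w_n=D_n-\gamma D_{n-1}=1-\gamma+\beta\gamma$.

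*(c)* Here $\rho_j$ is increasing and $1-\rho_{n-1}=kd_n$. Hence $w_n=d_n+kd_nD_{n-1}$, and summing gives the formula. For fixed $k$, $D_T=(\ln T)/k+O(1)$ and $\sum_jd_j^2=O(1)$.

*(d)* The $j$th term of the sum defining $w_n$ lies between 0 and $d_j-d_{j+1}$. By dominated convergence, $w_n$, and hence $C_T/T$, tends to
$$\lim_jd_j+\sum_{j\ge0}d_j\Big(1-\sup_{l\ge j}\rho_l\Big).$$
If $d$ has a last positive entry, this limit is positive and $\limsup_j\rho_j=0$. Otherwise the limit vanishes exactly when $d_j\to0$ and every supremum equals 1. ∎

### A.7 Proof of Theorem 7

A voucher is never forfeited, and redeeming it affects nothing else. The agent therefore optimizes each voucher he holds separately from all his other decisions.

*Obedience.* Consider step $T-n$, with no disobedience so far, and set aside the vouchers already held. Disobeying is worth at most $D_n$. Obeying throughout and holding all new vouchers to maturity is worth at least $d_n\sum_{m=0}^nf_m$.

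We have $\sum_{m=0}^nH_m=(n+1)H_n-n$, and $\frac{1+kn}{1+kj}\le\frac nj$ for $1\le j\le n$. For $0<k\le K$, it follows that

$$\sum_{m=0}^nf_m=(n+1)(H_n+K)+1>nH_n+kn+1\ge\sum_{j=0}^n\frac{1+kn}{1+kj}=\frac{D_n}{d_n}.$$

So he strictly prefers to obey.

*Cost.* Consider the voucher issued in step $T-n$, and suppose it is still held at an age $i<n$ with $(i/n)^2>d_{n-i}$. The function
$$j\mapsto\Big(\frac{i+j}n\Big)^2-\Big(\frac in\Big)^2(1+kj)$$
is convex, is zero at $j=0$, and is negative at $j=n-i$. It is therefore negative for $0<j\le n-i$. This says that redeeming now is strictly better than redeeming at any later time, so he redeems.

Fix $k$ and $\varepsilon>0$. For all sufficiently large $n$, the age $i=\lceil(1+\varepsilon)\sqrt{n/k}\,\rceil$ satisfies the condition above. The redemption value increases with age, so the voucher pays at most $f_n(1+2\varepsilon)^2/(kn)$. The boundedly many remaining vouchers pay $O(K+1)$ in total. Summing over $n$ gives at most
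$$(1+2\varepsilon)^2\,\frac{\ln^2T}{2k}+O\big((K+1)\ln T\big).$$
Since $K=o(\ln T)$ and $\varepsilon$ is arbitrary, the bound follows. ∎

### A.8 Proof of Theorem 8

*Upper bounds in (a) and (b).* We may assume that $|A|\ge2$ and that $T$ is large. Put $t_0=0$. Choose checkpoints $0<t_1<\dots<t_m$ and delays $J_i\ge t_i-t_{i-1}$ with $t_i+J_i\le T$. Consider the plain program with the following payments and no others.

- Obeying in every step through $t_i$ earns $3D_T$ in step $t_i$.
- Disobeying for the first time exactly in step $t_i$ earns $2D_T/d_{J_i}$ in step $t_i+J_i$.
- Obeying in every step earns a final prize of $D_T/d_{T-t_m}$ in step $T$.

Suppose the agent has obeyed so far. At a checkpoint, obeying is worth at least $3D_T$, and disobeying is worth at most $2D_T+D_T$. In any other step, disobeying is worth at most $D_T$.

If the next checkpoint is $t_i$, he can plan to obey until then and disobey there. This is worth at least $2D_T\,d_{2J_i}/d_{J_i}\ge D_T$. After the last checkpoint, the final prize is worth at least $D_T$. So he always obeys.

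For (a), take $J_i=\lceil T/2^i\rceil$ and $t_i=T-J_i$ for $1\le i\le\lceil\log_2T\rceil$. Then $t_m=T-1$, and the cost is $O(D_T\ln T)=O(\ln^2T)$. Theorem 5 and Corollary 6 give the matching lower bound.

For (b), take $J_i=J=\lceil\sqrt T\rceil$ and $t_i=iJ$ for every $i\ge1$ with $(i+1)J\le T$. Along any history, the payments total at most
$$3D_T\,T/J+2D_T/d_J+D_T/d_{2J}=O(\sqrt T\ln T).$$

*Lower bound in (b).* Take a $B$-solvent program under which the agent always works in the chore. Let $p_t$ be the expected payment in step $t$, and let $U_t$ be the expectation of $\bar Q_0+c$ for the option chosen in that step.

Fix $t=T-n$. Under the agent's optimal plan in step $t$, let $r_j\ge0$ be the expected reward plus bonus in step $t+j$, averaged also over the histories up to step $t$. He could plan to rest throughout, and his next self could adopt his current plan. Hence

$$U_t=p_t+\sum_{j=1}^nd_jr_j\ge D_n,\qquad U_{t+1}\ge\sum_{j=1}^nd_{j-1}r_j.$$

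Since $d_{j-1}-d_j=kd_{j-1}d_j$, we obtain

$$p_t\ge U_t-U_{t+1}+k\sum_{j=1}^nd_{j-1}d_jr_j. \tag{A3}$$

Let $J=\lceil\sqrt T\rceil$ and suppose $n\ge J$. Solvency gives $\sum_{j>J}d_jr_j\le D_n-D_J+d_JB$. Therefore $\sum_{j\le J}d_jr_j\ge D_J-d_JB-p_t$, and the last term of (A3) is at least $kd_J(D_J-d_JB-p_t)$. For $n<J$, that term is at least 0.

Sum (A3) over $t$, using $U_0\ge0$, $U_{T+1}=0$ and $\sum_tp_t\le B$. This gives

$$B\big(1+kd_J+k(T-J+1)d_J^2\big)\ge k(T-J+1)\,d_JD_J.$$

The factor multiplying $B$ is $O(1)$, and the right side is $\Theta(\sqrt T\ln T)$.

*(c)* Let $X_t$ be the agent's expected actual reward plus payment in step $t$, minus $\ell$. He can always plan to collect $\ell$ in every step, so truthfulness gives
$$\sum_{j=0}^{T-t}d_jX_{t+j}\ge0\qquad\text{for every }t.$$
Define $y_0=1$ and $y_u=\sum_{j=1}^u(d_{j-1}-d_j)\,y_{u-j}\ge0$. Then $\sum_{t\le u}y_td_{u-t}=1$ for every $u$: this holds at $u=0$, and the recursion says that consecutive sums are equal. Consequently
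$$\sum_{u=0}^TX_u=\sum_{t=0}^Ty_t\sum_{j=0}^{T-t}d_jX_{t+j}\ge0,$$
which is the welfare guarantee. In the chore we have $\ell=1$, so a truthful program that always induces work costs at least $T+1$.

Conversely, in any environment, announce the bonus $1-R^a(x,a)$ for the prescribed action and nothing for the others. Obeying then yields the largest possible amount, 1, in every step. This program is truthful, induces $\pi$, and costs at most $T+1$. ∎
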